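# Lower and upper bounds on linking variables for stochastic lot-sizing under cost uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider single-item stochastic lot-sizing with backlogging, known demands and uncertain Wagner-Whitin costs. As in Zhou and Guan (2013), the cost condition includes setup costs that do not increase in expectation. Their two-stage formulation ties the scenarios together through $T$ auxiliary variables, where $T$ is the horizon. We ask how far this number can be reduced in a convex formulation that is independent of the costs and whose constraints each involve one scenario. With $n$ second-stage periods, exactness requires at least $n-1$ linking variables. For unit demands, $o(\log^2 n)$ linking variables leave a gap of at least $2-o(1)$, although gap 2 is attainable with none. For the same demands and $n^{-1/3}\le\varepsilon\le 1/2$, gap $1+\varepsilon$ requires $\Omega(\varepsilon^{-2}\log^2 n)$ variables. Conversely, $O(\varepsilon^{-2}\log^3T)$ variables suffice for two stages. On every multi-stage tree, it suffices to pass $O(\varepsilon^{-2}\log^6T)$ functions of cumulative production from each node to its children. For formulations of this last kind the setup cost condition is essential: without it, the best worst-case gap with $r\le T$ functions is $\Theta(T/r)$.

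**Keywords** Lot-sizing · Stochastic programming · Extended formulations · Duality gap · Approximate rank

## 1 Introduction

In single-item uncapacitated lot-sizing (Wagner and Whitin 1958), a manufacturer decides when and how much to produce over $T$ periods. Prices and interest rates can be uncertain even when demands are fixed by contract. Zhou and Guan (2013) studied this situation with backlogging, assuming that the costs are revealed after a period $p$. They proposed an extended linear formulation and suggested that a similar one might exist for multi-stage trees.

Each constraint of their higher dimensional formulation involves a single scenario. The scenarios communicate only through the first-stage decisions and $T$ auxiliary variables, which we call *linking variables*. In a decomposition method, each linking variable adds a Lagrange multiplier for every scenario, or a coordinate to every Benders cut. Zhou and Guan also projected their formulation to a lower dimensional space, but the resulting inequalities mix scenarios. We therefore ask how many linking variables are needed if the scenarios are to remain separate.

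For the deterministic problem with Wagner-Whitin costs, integral formulations are due to Pochet and Wolsey (1994). For the stochastic problem, reformulations were studied by Guan et al. (2006) and Zhou and Guan (2010), and Zhao and Guan (2014) gave integral extended formulations on general trees. Lower bounds in the tradition of Yannakakis (1991) count inequalities. They do not address our question, since we put no limit on the size of each scenario's description.

For scenario decomposition, Carøe and Schultz (1999) link the scenarios through the original variables only. Zou et al. (2019) work with binary expansions of the state. The work closest to ours is that of Cifuentes et al. (2024). They close the duality gap by linking monomials or vertex indicators of the shared binary variables, at the price of exponentially many multipliers. They also bound the gap at each level of their monomial hierarchy for packing and covering problems. We are not aware of earlier lower bounds for lot-sizing that hold for every choice of linking variables.

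In this paper we prove the following results. All formulations are independent of the costs, and the gap is the worst ratio of the optimal value to the bound given by the formulation.

1. With at least two scenarios and $n=T-p$ second-stage periods, exactness requires $r\ge n-1$ linking variables. For unit demands, fixed $\gamma\in(0,1)$, large $n$ and $r+2\le n^{1-\gamma}$, the gap is at least $1+(1+C_\gamma\sqrt{r+2}/\ln n)^{-1}$ (Proposition 2).
2. For two stages, gap 2 needs no linking variables, and gap $1+\varepsilon$ needs only $O(\varepsilon^{-2}\log^3T)$ (Proposition 3).
3. On every tree, gap $1+\varepsilon$ is attained by a linear program that passes $O(\varepsilon^{-2}\log^6T)$ functions of cumulative production from each node to its children (Proposition 4).
4. Results 1 to 3 concern Wagner-Whitin costs as defined by Zhou and Guan. If the setup costs are only required to be nonnegative, the best worst-case gap of a program as in result 3, with $1\le r\le T$ functions, is $\Theta(T/r)$ (Proposition 5).

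Thus, when $p\le T/2$, the number of linking variables used by Zhou and Guan is within a constant factor of what exactness requires. It can be reduced exponentially once a fixed tolerance is allowed. However, linking a binary encoding of the inventory gives asymptotically no better worst-case bound than classical scenario decomposition.

Our tools come from low-rank approximation of the $n\times n$ triangular matrix of ones. For constant entrywise error, the required rank is $\Omega(\log^2n)$ and $O(\log^3n)$ (Alon et al. 2013; Kashin et al. 2018). We use this upper bound directly. The lower bound does not apply to unit demands, because holding costs let our matrix entries grow polynomially on one side of the diagonal. We prove a version that allows such growth.

Section 2 defines the formulations and gives a rounding result. Section 3 proves the lower bounds, and Sect. 4 constructs the formulations with few linking variables. Section 5 treats general setup costs, and Sect. 6 concludes. The rank bound is proved in the Appendix.

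## 2 Mathematical formulation

Table 1 collects the notation. The root is in period 1 and all leaves are in period $T\ge2$. The root has a fictitious parent at which all cumulative quantities are zero.

**Table 1** Notation

| Notation | Meaning |
|---|---|
| $\mathcal V$, $\mathcal P_w$ | The nodes of the tree, and those on the path of scenario $w$ |
| $t(i)$, $i^-$, $\mathcal C(i)$ | The period, parent and children of node $i$ |
| $p$ | The only branching node of a two-stage tree, and also its period |
| $d_t>0$, $D_k$ | The demand in period $t$, and $d_1+\dots+d_k$ |
| $x_i,z_i,s_i,\ell_i$ | Production, setup, inventory and backlog at node $i$ |
| $\beta_i,h_i,b_i$ | Setup, inventory and backlog cost coefficients |
| $[A]$ | 1 if statement $A$ holds, and 0 otherwise |

Following Zhou and Guan (2013), we absorb the probabilities and unit production costs into the coefficients and drop the resulting constant. The problem is

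$$
\begin{aligned}
\mathrm{OPT}=\min\ &\sum_{i\in\mathcal V}(\beta_iz_i+h_is_i+b_i\ell_i)\\
\text{s.t. }&x_i+s_{i^-}+\ell_i=d_{t(i)}+s_i+\ell_{i^-},\\
&0\le x_i\le D_Tz_i,\quad s_i,\ell_i\ge0,\quad z_i\in\{0,1\},\qquad i\in\mathcal V .
\end{aligned}
$$

**Definition 1** (Zhou and Guan 2013) The costs are *Wagner-Whitin* if, for all $i\in\mathcal V$,

$$h_i\ge0,\qquad b_i\ge0,\qquad \beta_i\ge\sum_{j\in\mathcal C(i)}\beta_j. \tag{1}$$

A *plan* assigns to each node a *level* $k_i\in\{0,\dots,T\}$ with $k_i\ge k_{i^-}$. It represents the solution with cumulative production $D_{k_i}$, that is,

$$z_i=[k_i>k_{i^-}],\qquad s_i=\sum_{u>t(i)}d_u[k_i\ge u],\qquad \ell_i=\sum_{u\le t(i)}d_u[k_i<u]. \tag{2}$$

A transition $(k,k')$ in period $t$ is *regular* if $k=k'$ or $k<t\le k'$. A plan is regular if all its transitions $(k_{i^-},k_i)$ are regular.

**Definition 2** A *scenario-wise formulation with $r$ linking variables* has a vector $\xi_i\in\mathbb R^r$ at each branching node. For each scenario $w$, it requires the variables $z,s,\ell,\xi$ of the nodes of $\mathcal P_w$ to lie in a convex set $K_w$. These sets may depend on the tree and the demands, but not on the costs. Every regular plan must be feasible for some value of $\xi$.

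Let LB be the infimum of the objective over the formulation. The *gap* is the least $\Gamma$ such that $\mathrm{OPT}\le\Gamma\cdot\mathrm{LB}$ for all costs satisfying (1), unless another class of costs is named. The formulation is *exact* if its gap is 1.

The sets $K_w$ may be described with any number of private variables and with nonlinear constraints. The original variables are shared at no charge, and $\xi$ may depend on the whole plan. The formulation $Q_H$ of Zhou and Guan is scenario-wise with $r=T$. In their notation, its linking variables are $m^p_t$ for $t>p$ and the $p$ first-stage variables $g_i$.

**Definition 3** Given maps $\psi_i:\{0,\dots,T\}\to\mathbb R^r$, the *node-wise formulation* has a probability distribution $\pi_i$ on the regular transitions $(k,k')$ at each node $i$, with $k=0$ at the root. Writing $E_i$ for expectation under $\pi_i$, its constraints are

$$z_i=E_i[k<k'],\qquad s_i=E_i(D_{k'}-D_{t(i)})^+,\qquad \ell_i=E_i(D_{t(i)}-D_{k'})^+,$$

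$$E_i\,\psi_i(k')=E_j\,\psi_i(k),\qquad j\in\mathcal C(i). \tag{3}$$

This is a linear program with $O(T^2)$ variables per node. It is a special case of Definition 2. To see this, let $\xi_i$ be the common value in (3) at each branching node, and project out $\pi$ separately on each unbranched segment of the tree. For $\psi_i(k)=([k\ge u])_{u=1}^T$, the distributions have consistent marginals and combine into a random plan. Hence $r=T$ suffices for exactness.

Part (a) of the next proposition is the usual optimality argument, and shows that these formulations are relaxations. Part (b) is the rounding result used in Sect. 4.

**Proposition 1** *(a) For nonnegative costs some plan is optimal. Under (1), some regular plan is optimal.*

*(b) Assume (1). Let $Y_i(u)$, $i\in\mathcal V$, $1\le u\le T$, be numbers such that $\Delta_i(u)=Y_i(u)-Y_{i^-}(u)$ is nonnegative and nonincreasing in $u$. Then*

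$$\mathrm{OPT}\le\sum_{i\in\mathcal V}\Big(\beta_i\Delta_i(1)+h_i\sum_{u>t(i)}d_uY_i(u)+b_i\sum_{u\le t(i)}d_u(1-Y_i(u))^+\Big). \tag{4}$$

*Proof* (a) Take an optimal solution and cap its cumulative production at $D_T$. Extend $D$ piecewise linearly to $[0,T]$, and write the cumulative production at node $i$ as $D_{\zeta_i}$. Put $k_i=\lfloor\zeta_i+\theta\rfloor$ with $\theta$ uniform in $[0,1)$. This plan has no new setups, and its expected inventories and backlogs are no larger.

Now assume (1). Starting from the root, put $\hat k_i=\max\{k_i,t(i)\}$ if $\hat k_{i^-}<\min\{k_i,t(i)\}$, and $\hat k_i=\hat k_{i^-}$ otherwise. The plan $\hat k$ is regular. Since $\hat k_i$ lies between $k_i$ and $t(i)$, inventories and backlogs do not increase. Charge each setup of $\hat k$ to the last setup of $k$ at or before it. No two nodes charged to the same node $j$ lie on one path, so their total setup cost is at most $\beta_j$ by (1).

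(b) Write $\Delta_i(u)=\sum_{k\ge u}y_{ik}$ with weights $y_{ik}\ge0$. Moving weight from levels $k<t(i)$ to level $t(i)$ does not increase the right side of (4). We may therefore assume $y_{ik}=0$ for $k<t(i)$.

Next we enforce $Y_i(t(i))\le1$, treating the nodes in order of period. Let $t=t(i)$. The parent has already been treated, so $Y_{i^-}(t)\le1$. If $Y_i(t)>1$, remove total weight $Y_i(t)-1$ from node $i$. Discard the removed weight of level $t$, and add the removed weight of each higher level to every child of $i$.

The setup terms do not increase, by (1), and the inventory terms do not increase. At node $i$ and its descendants, the backlog terms with $u\le t$ are zero because now $Y_i(t)=1$. Those with $u>t$ are unchanged.

Finally, starting from the root, we construct a random plan with

$$\Pr(k_i\ge u)=\min\{1,Y_i(u)\}\quad\text{for all }u. \tag{5}$$

At node $i$ in period $t$ we have $\Pr(k_{i^-}<t)=1-Y_{i^-}(t)\ge\Delta_i(1)$. Choose an event of probability $\Delta_i(1)$ on which $k_{i^-}$ takes its smallest values. Split it into parts of probabilities $y_{ik}$, and put $k_i=k$ on part $k$. Elsewhere put $k_i=k_{i^-}$. For $u\ge t$, (5) is immediate. For $u<t$,

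$$\Pr(k_i<u)=\big(\Pr(k_{i^-}<u)-\Delta_i(1)\big)^+=(1-Y_i(u))^+ .$$

By (2) and (5), the expected cost is at most the right side of (4). □

## 3 Lower bounds for the two-stage problem

**Proposition 2** *Consider a two-stage tree with at least two scenarios and $n=T-p$ second-stage periods. Let a scenario-wise formulation have $r$ linking variables and gap $\Gamma$.*

*(a) If $\Gamma=1$, then $r\ge n-1$.*

*(b) Let $0<\gamma<1$, and let $n$ be sufficiently large in terms of $\gamma$. If $\max_td_t\le n\min_td_t$ and $r+2\le n^{1-\gamma}$, then*

$$\Gamma\ \ge\ 1+\Big(1+600\,\gamma^{-3/2}\,\frac{\sqrt{r+2}}{\ln n}\Big)^{-1}.$$

For such demands, $r=o(\log^2n)$ therefore gives $\Gamma\ge2-o(1)$. Taking $\gamma=1/4$ shows that $\Gamma\le1+\varepsilon$ requires $r=\Omega(\varepsilon^{-2}\log^2n)$ whenever $n^{-1/3}\le\varepsilon\le1/2$.

The proof uses the following lemma, which is proved in the Appendix.

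**Lemma 1** *Let $0<\gamma<1$, $0\le\eta<1$, and let $n$ be sufficiently large in terms of $\gamma$. Suppose that the matrix $(q_{ak})$, $0\le a<n$, $1\le k\le n$, satisfies*

$$-\eta\le q_{ak}\le0\quad(k\le a),\qquad 1-\eta\le q_{ak}\le n^2\quad(k>a).$$

*If its rank is at most an integer $\rho\le n^{1-\gamma}$, then $(1-\eta)\ln n\le300\,\gamma^{-3/2}\eta\sqrt\rho$.*

*Proof of Proposition 2* We may assume $\Gamma<2$. Put $\eta=2-2/\Gamma$.

For $p\le k\le T$, define a regular plan $\Pi^k$ as follows. The level is $k$ at every node up to period $k$. In a period $t>k$, the level is $t$ in scenario 1 and $T$ in the other scenarios. Fix a linking vector $\xi^k$ that makes $\Pi^k$ feasible, and put

$$\phi(k)=(1,D_k,\xi^k)\in\mathbb R^{r+2}.$$

For $p\le a<T$, define a cost vector $c^a$ by:

- $\beta_i=1$ on the first stage, and in scenario 2 up to period $a+1$;
- $h_i=1/d_{a+1}$ at the node of $\mathcal P_1$ in period $a$;
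- $b_i=2/\min_td_t$ at every node.

All other coefficients are zero. These costs satisfy (1). Write $H_a(k)=(D_k-D_a)^+/d_{a+1}$.

**Claim 1** *Under $c^a$, $\mathrm{OPT}\ge2$.*

A plan with any backlog costs at least 2. A plan without backlog pays 1 for a setup at the root. If $k_p>a$, it also pays at least 1 for inventory in period $a$. If $k_p\le a$, it pays 1 for a setup in scenario 2 in one of the periods $p+1,\dots,a+1$.

**Claim 2** *Some linear combination $q_a$ of the coordinates of $\phi$ satisfies*

$$1-\eta-[k\le a]\ \le\ q_a(k)\ \le\ H_a(k),\qquad p\le k\le T. \tag{6}$$

Let $\mu,\nu\ge0$ satisfy

$$\sum_k\mu_k\phi(k)=\sum_k\nu_k\phi(k),\qquad\sum_k\nu_k=1. \tag{7}$$

Average the points $(\Pi^k,\xi^k)$ with weights $\mu$ in scenario 1, and with weights $\nu$ in every other scenario. The first-stage variables of $\Pi^k$ are affine in $D_k$. Hence, by (7), the averages agree on all shared variables, and by convexity they form a feasible point. Its cost under $c^a$ is

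$$1+\sum_k\mu_kH_a(k)+\sum_{k\le a}\nu_k .$$

By Claim 1, this is at least $2/\Gamma=2-\eta$. So the minimum of $\sum_k\mu_kH_a(k)+\sum_{k\le a}\nu_k$ subject to (7) is at least $1-\eta$. Linear programming duality gives $q_a$ and $\lambda\ge1-\eta$ with $q_a(k)\le H_a(k)$ and $\lambda-q_a(k)\le[k\le a]$. This proves Claim 2.

If $\Gamma=1$, then (6) gives $q_a(k)=0$ for $k\le a$, and $q_a(a+1)=1$. The $n$ functions $q_a$ and the constant function are then linearly independent. Thus $r+2\ge n+1$, which is (a).

In case (b), $H_a(k)\le n^2$. Lemma 1 applies to the matrix $(q_{p+a}(p+k))$ with $\rho=r+2$. It gives $\eta\ge1/(1+A)$, where $A=300\gamma^{-3/2}\sqrt{r+2}/\ln n$. Therefore $\Gamma=2/(2-\eta)\ge1+1/(1+2A)$. □

*Remark 1* The same costs show that $Q_H$, as stated by Zhou and Guan (2013), is not exact. Take $T=3$, $p=1$, two scenarios, unit demands and the costs $c^2$. Put $z=1$ on $\mathcal P_1$, mark the other two nodes as stocked ($f=1$ in their notation), and use no backlog. Their constraints allow inventory 2 at the root and inventory 0 in period 2 of scenario 1. This point costs 1, whereas $\mathrm{OPT}\ge2$. It corresponds to a production of $-1$, so the constraint $x_i\ge0$ cannot be dropped when $x_i$ is eliminated. None of our results uses exactness of $Q_H$.

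## 4 Formulations with a lower dimensional linking space

We now show that the dependence on $\varepsilon$ in Proposition 2 is correct. Put $L=\lceil\log_2(T+1)\rceil$. A *dyadic interval* is a set $\{m2^j,\dots,(m+1)2^j-1\}\subseteq\{0,\dots,2^L-1\}$ with $0\le j<L$. The next lemma is the known upper bound on approximate rank (see Alon et al. 2013). We recall its proof.

**Lemma 2** *For $0<\delta<1/2$ there is a map $\varphi:\{0,\dots,T\}\to\mathbb R^\rho$, with $\rho=O(\delta^{-2}\log^3T)$ and first coordinate 1, with the following property. For each $1\le u\le T$, some linear combination $\chi_u$ of its coordinates satisfies $0\le\chi_u(k)\le1$ and $|\chi_u(k)-[k\ge u]|\le\delta$ for all $k$.*

*Proof* The set $\{u,\dots,2^L-1\}$ is a disjoint union of at most $L$ dyadic intervals, and $k$ lies in $L$ dyadic intervals. So $[k\ge u]$ is an inner product of two 0/1 vectors of length at most $\sqrt L$. By the lemma of Johnson and Lindenstrauss (1984), any $N$ vectors of length at most 1 can be mapped to dimension $O(\alpha^{-2}\log N)$ while their inner products change by at most $\alpha$. Take $\alpha=\delta/(2L)$ and rescale, so that each $[k\ge u]$ is approximated within $\delta/2$. Now apply $y\mapsto(y+\delta/2)/(1+\delta)$. □

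**Proposition 3** *Consider any two-stage tree and any positive demands.*

*(a) For $0<\varepsilon\le1$, there is a scenario-wise linear formulation with $O(\varepsilon^{-2}\log^3T)$ linking variables and gap at most $1+\varepsilon$. This holds even over all nonnegative costs.*

*(b) There is one with no linking variables and gap at most 2 over Wagner-Whitin costs.*

*Proof* (a) Take $\delta=\varepsilon/4$. Let $K_w$ be the convex hull, over all plans, of the vectors $((z_i,s_i,\ell_i)_{i\in\mathcal P_w},\varphi(k_p))$. It is a linear image of the path polytope of an acyclic network with vertices $(t,k)$.

A feasible point gives, for each $w$, a distribution $\Pr_w$ of plans on $\mathcal P_w$. Represent it by a step function $\theta\mapsto k^w(\theta)$ on $(0,1)$, ordered so that $k^w_p(\theta)$ is nondecreasing. All these distributions give $\chi_u(k_p)$ the same mean, so the probabilities $\Pr_w(k_p\ge u)$ differ by at most $2\delta$.

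Draw $\theta$ uniformly from $(0,1-2\delta)$. Put $\theta'=\theta+2\delta$ and $\kappa=\max_wk^w_p(\theta)$. Then, almost surely,

$$k^w_p(\theta)\le\kappa\le k^w_p(\theta')\quad\text{for all }w. \tag{8}$$

Define $\hat k_i=\min\{\kappa,k^1_i(\theta')\}$ on the first stage, and $\hat k_i=\max\{\kappa,k^w_i(\theta)\}$ on the second stage of scenario $w$. Both expressions equal $\kappa$ at node $p$. Hence $\hat k$ is a plan, and it sets up only where the corresponding sampled plan does.

Let $C=1/(1-2\delta)\le1+\varepsilon$. An event concerning $k^w(\theta)$, or concerning $k^w(\theta')$, has at most $C$ times its probability under $\Pr_w$. This bounds the expected setups, first-stage inventories and second-stage backlogs by $C$ times their values in the feasible point. For a second-stage node $i\in\mathcal P_w$, (8) gives

$$
\begin{aligned}
\Pr(\hat k_i\ge u)&=\Pr(\kappa\ge u)+\Pr(\kappa<u\le k^w_i(\theta))\\
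&\le C\,{\Pr}_w(k_p\ge u)+C\,{\Pr}_w(k_p<u\le k_i)=C\,{\Pr}_w(k_i\ge u).
\end{aligned}
$$

For a first-stage node, it gives in the same way

$$\Pr(\hat k_i<u)\le C\,{\Pr}_1(k_p<u)+C\,{\Pr}_1(k_i<u\le k_p)=C\,{\Pr}_1(k_i<u).$$

By (2), the expected cost of $\hat k$ is at most $C$ times the cost of the point.

(b) Use the same sets without $\varphi$. Sample plans $k^w$ from $\Pr_w$ independently, and put $\kappa=\min\{k^1_p,p\}$. Use the levels $\min\{k^1_i,p\}$ on the first stage, and $\max\{\kappa,k^w_i\}$ on the second stage of scenario $w$. No inventory or backlog increases.

An additional setup can occur only at a child of $p$, and only if the plan $k^w$ of that child has a first-stage setup. This has probability at most $\sum_{t(i)\le p}z_i$. By (1), the expected additional cost is at most $\beta_p\sum_{t(i)\le p}z_i\le\sum_{t(i)\le p}\beta_iz_i$, which is at most the cost of the point. □

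*Remark 2* For worst-case demands, the logarithm between Propositions 2 and 3 is the one between the bounds on approximate rank quoted in Sect. 1. Proposition 3(a) works with any map that has the property in Lemma 2. Conversely, suppose that $d_{t+1}=\varepsilon d_t$, $\varepsilon\le1/2$ and $\Gamma\le1+\varepsilon$. Then (6) approximates the matrix $([k>a])$ entrywise within $2\varepsilon$, with rank at most $r+2$.

On a multi-stage tree, an error of order $\delta$ could enter at each of the $T$ periods. To prevent this accumulation, we keep a separate copy of $\varphi$ for each dyadic interval of future levels.

**Proposition 4** *For every scenario tree, all positive demands and $0<\varepsilon\le1$, there is a node-wise formulation with $r=O(\varepsilon^{-2}\log^6T)$ and gap at most $1+\varepsilon$ over Wagner-Whitin costs. Its maps $\psi_i$ depend only on $t(i)$, $T$ and $\varepsilon$.*

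*Proof* Put $\sigma=\varepsilon/4$ and $\delta=\sigma/(3L+3)$, and take $\varphi$ from Lemma 2. Let $\mathcal I_t$ be the partition of $\{t+1,\dots,2^L-1\}$ into maximal dyadic intervals. It has at most $L$ members. Define

$$\psi_i(k)=\Big(\varphi(k),\ \big([k\in I]\,\varphi(k)\big)_{I\in\mathcal I_{t(i)}}\Big).$$

The dimension is at most $(L+1)\rho=O(\varepsilon^{-2}\log^6T)$. Given a feasible point, put

$$P_i(u)=E_i[k'\ge u],\qquad \Delta_i(u)=E_i[k<k'\text{ and }k'\ge u],\qquad Y_i(u)=Y_{i^-}(u)+\Delta_i(u).$$

Fix $u$ and a scenario, and name its nodes by their periods. Let $E_0$ denote evaluation at $k'=0$, so that (3) also holds between periods 0 and 1.

**Claim 1** *For $\tau\le u$, $|Y_\tau(u)-P_\tau(u)|\le(3L+1)\delta$.*

For $0\le t<u$, let $I_t$ be the member of $\mathcal I_t$ that contains $u$, and let $I_u=\emptyset$. These sets are nested. They take at most $L$ nonempty values and change at most $L$ times. Put

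$$e_t(k)=[k\in I_t]\,\big(\chi_u(k)-[k\ge u]\big),$$

so that $|e_t|\le\delta$.

For $t<u$, the function $[k\ge u]+e_t(k)$ is the sum of $[k\in I_t]\chi_u(k)$ and the indicators of the members of $\mathcal I_t$ above $I_t$. It is therefore a linear combination of the coordinates of $\psi_t$, and (3) applies to it. For $t\le u$, regularity gives $\Delta_t(u)=P_t(u)-E_t[k\ge u]$. Together these facts yield

$$\Delta_t(u)=P_t(u)-P_{t-1}(u)+E_te_{t-1}(k)-E_{t-1}e_{t-1}(k'),\qquad 1\le t\le u.$$

Summing, and using $P_0(u)=e_0(0)=0$, we obtain

$$Y_\tau(u)-P_\tau(u)=E_\tau e_\tau(k')+\sum_{t=1}^{\tau}E_t\big(e_{t-1}(k)-e_t(k')\big).$$

In absolute value, the first term is at most $\delta$, and the terms with $I_t\ne I_{t-1}$ total at most $2L\delta$.

Suppose that $I_t=I_{t-1}=I$. A regular setup starts from a level $k<t$, which is outside $I$. So $e_{t-1}(k)-e_t(k')$ vanishes unless the transition enters $I$, and no transition leaves $I$. By (3), the absolute value of term $t$ is at most

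$$\delta\,\big(E_t[k'\in I]-E_{t-1}[k'\in I]\big).$$

For each $I$ these bounds telescope to at most $\delta$, so they total at most $L\delta$. This proves Claim 1.

**Claim 2** *For $\tau>u$, $P_\tau(u)\le Y_\tau(u)+\sigma$.*

For $t>u$, regularity gives $\Delta_t(u)=z_t$. By (3) and $0\le\chi_u\le1$,

$$E_t\chi_u(k')-E_{t-1}\chi_u(k')=E_t\big(\chi_u(k')-\chi_u(k)\big)\le z_t .$$

Summing over $u<t\le\tau$ gives $P_\tau(u)\le P_u(u)+2\delta+Y_\tau(u)-Y_u(u)$. Claim 2 now follows from Claim 1.

The two claims show that, at every node,

$$Y_i(u)\le P_i(u)+\sigma\quad(u>t(i)),\qquad Y_i(u)\ge P_i(u)-\sigma\quad(u\le t(i)). \tag{9}$$

It remains to turn these additive errors into multiplicative ones. Let $C=1/(1-2\sigma)\le1+\varepsilon$, $F(y)=C(y-\sigma)^+$ and $Y'_i(u)=F(Y_i(u))$. By (9),

$$Y'_i(u)\le C\,P_i(u)\quad(u>t(i)),\qquad(1-Y'_i(u))^+\le C\,(1-P_i(u))\quad(u\le t(i)).$$

Since $F$ is convex and nondecreasing, $F(y+\Delta)-F(y)$ is nondecreasing in both $y$ and $\Delta\ge0$. Both $Y_{i^-}(u)$ and $\Delta_i(u)$ are nonincreasing in $u$. Hence $Y'_i(u)-Y'_{i^-}(u)$ is nonincreasing in $u$, and it lies in $[0,Cz_i]$. Proposition 1(b), applied to $Y'$, gives $\mathrm{OPT}\le C\sum_i(\beta_iz_i+h_is_i+b_i\ell_i)$. □

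## 5 General setup costs

We now replace the last inequality in (1) by $\beta_i\ge0$. Optimal plans need not be regular, so in this section Definition 3 allows all transitions $k\le k'$. Gaps are taken over all nonnegative costs.

**Proposition 5** *Let $T\ge6$ and $1\le r\le T$.*

*(a) On the two-stage tree with $p=1$, two scenarios and $d_t=2^{T-t}$, every node-wise formulation with maps into $\mathbb R^r$ has gap at least $T/(112r)$.*

*(b) For every tree and all positive demands, some node-wise formulation with maps into $\mathbb R^r$ has gap at most $4\lceil T/r\rceil$.*

*Proof* (a) Let the gap $\Gamma$ be finite, and fix $2\le a<T$. In scenario 1, put $h=1/d_{a+1}$ in period $a$. In scenario 2, put $\beta=1$ in periods $2,\dots,a+1$ and $b=1/d_{a+1}$ in period $a+1$. All other costs are zero. A plan pays at least 1 in scenario 1 if its root level exceeds $a$, and at least 1 in scenario 2 otherwise. Thus $\mathrm{LB}\ge1/\Gamma$.

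Consider the feasible points in which scenario 2 receives the true distribution of the root level $k$, moves to level $T$ in period 2 if $k\le a$, and makes no other setup. Scenario 2 then costs $[k\le a]$. Minimize over the distributions on $\mathcal P_1$ up to period $a$, subject to (3), with no setups after period $a$. Linear programming duality gives functions $q^a_t$, $1\le t<a$, each affine in the map $\psi$ of the node of $\mathcal P_1$ in period $t$, such that

$$1/\Gamma-[k\le a]\le q^a_1(k),\qquad q^a_{t}(k)\le q^a_{t+1}(k')\ \ (k\le k'),\qquad q^a_{a-1}(k)\le H_a(k).$$

Here $H_a(k)\le2[k>a]$. So every $q^a_t(k)$ lies in $[-1,0]$ for $k\le a$, and in $[1/\Gamma,2]$ for $k>a$.

Let $m=\lfloor T/2\rfloor-1\ge T/4$. For $1\le t\le m$, define the $m\times m$ matrix

$$M^t_{ak}=q^a_t(k+1)-q^a_t(k),\qquad T-m\le a,k\le T-1 .$$

It has rank at most $r$, diagonal entries at least $1/\Gamma$, and row sums at most 3. The negative part of $M^t_{ak}$ is at most $q^a_{t+1}(k+1)-q^a_t(k+1)$, and these quantities sum over $t$ to at most 2. So for some $t$ the negative parts of all entries of $M^t$ total at most $2m$, and the absolute values total at most $7m$.

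At least $m/2$ rows of this matrix have absolute sum at most 14. The principal submatrix on these rows has at most $r$ nonzero eigenvalues, each of modulus at most 14. Its trace is at least $m/(2\Gamma)$. Hence $\Gamma\ge m/(28r)\ge T/(112r)$.

(b) Put $B=\lceil T/r\rceil$. At every node, use the coordinates $\psi^j(k)=\min\{B,(k-jB)^+\}$, $0\le j<r$. Take a feasible point. For $1\le u\le T$, write $u=jB+o$ with $1\le o\le B$, and let $G_i(u)=E_i\psi^j(k')-o$. At the fictitious parent, $G(u)=-o$. Then

$$0\le G_i(u)-G_{i^-}(u)\le Bz_i,\qquad -B\,E_i[k'<u]\le G_i(u)\le B\,E_i[k'\ge u]-1. \tag{10}$$

Let $\kappa_i$ be the largest $u$ with $G_i(u)\ge-1/2$, or 0 if there is none. It is nondecreasing along paths.

Let $Z_i=Z_{i^-}+z_i$, and draw $\theta$ uniformly from $[0,1)$. Mark node $i$ if $\lfloor4BZ_i+\theta\rfloor>\lfloor4BZ_{i^-}+\theta\rfloor$. This has probability at most $4Bz_i$. Put $k_i=\kappa_{i'}$, where $i'$ is the last marked node at or before $i$, or the fictitious parent if there is none. This plan sets up only at marked nodes.

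Since $Z_i-Z_{i'}<1/(4B)$, the first part of (10) gives $G_i(k_i)\ge-1/2$ if $k_i>0$, and $G_i(k_i+1)<-1/4$ if $k_i<T$. The second part then gives

$$E_i[k'\ge k_i]\ge\frac1{2B},\qquad E_i[k'\le k_i]\ge\frac1{4B},$$

and these bounds are trivial in the excluded cases. So the plan has inventory at most $2Bs_i$ and backlog at most $4B\ell_i$ at node $i$. Its expected cost is at most $4B$ times the cost of the point. □

## 6 Conclusion

We studied how many variables must link the scenarios in a cost-independent formulation of lot-sizing under Wagner-Whitin cost uncertainty. Exactness requires a number linear in the length of the second stage. For $T^{-1/4}\le\varepsilon\le1/2$, the worst-case number needed for gap $1+\varepsilon$ is $\varepsilon^{-2}$ up to factors polylogarithmic in $T$, and this bound holds for any number of stages. For node-wise formulations, the reduction depends on the setup cost condition of Zhou and Guan.

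Our bounds are asymptotic, and we have not tested the formulations computationally. We leave open the exact power of $\log T$, and whether it is larger on multi-stage trees than on two-stage trees.

## Appendix: Proof of Lemma 1

The proof combines two known devices. Growth of the determinant of a regularized Gram matrix is standard in online learning (see, e.g., Abbasi-Yadkori et al. 2011). Testing a triangular matrix against the discrete Hilbert transform goes back to Kwapień and Pełczyński (1970). We use the first device to find a window of columns in which the large entries do no harm, and apply the second inside that window. Related rank bounds for matrices that are small on one side of the diagonal appear in arXiv:2612.14876.

It suffices to treat $\eta\ge1/n$. Indeed, the hypotheses persist when $\eta$ increases, and the conclusion is false for $\eta=1/n$ and large $n$. So this case also shows that $\eta<1/n$ cannot occur.

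**Step 1. Factorization.** Take an orthonormal basis of a $\rho$-dimensional subspace of $\mathbb R^n$ that contains the rows. This gives $q_{ak}=x_a^\top v_k$ with $x_a,v_k\in\mathbb R^\rho$, where $\sum_kv_kv_k^\top=I$ and $\|x_a\|^2=\sum_kq_{ak}^2\le n^5$. Put

$$S_m=n^{-7}I+\sum_{k=1}^mv_kv_k^\top .$$

For $a\ge m\ge1$,

$$x_a^\top S_mx_a\le n^{-2}+m\eta^2\le2m\eta^2. \tag{11}$$

The eigenvalues of $S_m$ lie in $[n^{-7},2]$. Hence $\ln\det S_m$ increases by at most $8\rho\ln n$ over $0\le m\le n$.

**Step 2. Choice of a window.** Put $R=\lceil64\rho/\gamma\rceil\le65\rho/\gamma$ and $J=\lceil8\rho\ln n\rceil$. Define

$$m_0=\lceil n^{1-\gamma/2}\rceil,\qquad m_{j+1}=m_j+\lceil m_j/R\rceil .$$

For large $n$ we have $m_0/R\ge n^{\gamma/4}\ge1$. Thus $m_{j+1}\le(1+2/R)m_j$, and

$$m_J\le m_0e^{2J/R}\le2e\,n^{1-\gamma/4}\le n .$$

For some $j<J$, therefore, $\det S_{m_{j+1}}\le e\det S_{m_j}$. Write $m=m_j$, $N=m_{j+1}-m_j$ and $S=S_m$. Then $m\le RN$ and $N\ge n^{\gamma/4}$.

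A positive semidefinite matrix $X$ satisfies $\det(I+X)\ge1+\operatorname{tr}X$. Taking $X=S^{-1/2}(S_{m+N}-S)S^{-1/2}$ gives

$$\sum_{k=m+1}^{m+N}v_k^\top S^{-1}v_k\le e-1<2. \tag{12}$$

**Step 3. The test matrix.** For $m\le a<m+N$ and $m<k\le m+N$, put $U_{ak}=1/(k-a-\frac12)$. This is a finite section of the Laurent matrix whose symbol is $\mathrm i\pi e^{\mathrm i\theta/2}$ on $(0,2\pi)$. Its operator norm is therefore at most $\pi$.

Write $q_{ak}=(S^{1/2}x_a)^\top(S^{-1/2}v_k)$. Apply the norm bound to each coordinate and then use the Cauchy-Schwarz inequality. By (11) and (12),

$$\sum_{a,k}U_{ak}q_{ak}\le\pi\,(2Nm\eta^2)^{1/2}\,2^{1/2}\le2\pi\eta N\sqrt R .$$

On the other hand, the terms with $k\le a$ are nonnegative. There are $N+1-l$ pairs with $k-a=l$ for each $1\le l\le N$. Hence

$$\sum_{a,k}U_{ak}q_{ak}\ge(1-\eta)\sum_{l=1}^N\frac{N+1-l}{l}\ge(1-\eta)N(\ln N-1).$$

For large $n$ we have $\ln N-1\ge(\gamma/5)\ln n$. Combining the two estimates gives

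$$(1-\eta)\ln n\le10\pi\sqrt{65}\,\gamma^{-3/2}\eta\sqrt\rho\le300\,\gamma^{-3/2}\eta\sqrt\rho .\qquad\square$$
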